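# Income dispersion and the limits of status substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher group income lowers visible consumption among both Whites and Blacks, but higher income dispersion lowers it for Whites and raises it for Blacks. This paper asks how much of this pattern Ghiglino and Langtry's model of status substitution can produce. Their explanation uses a proposition on network density that we show is false. We instead study the response of log consumption to small, independent income changes around equality, under conditions on status that their linear example meets. Suppose all agents put the same total weight, below one, on their neighbours. Then, on any network, a group whose consumption falls with dispersion has an elasticity with respect to group income above $-1/6$. This constant is sharp. On undirected, unweighted networks with harmonic mean degree $d$, the elasticity is above $-1/(2d)$, and the order $1/d$ is tight. The observed signs are nevertheless easy to obtain. With constant-elasticity status and suitable parameters, they arise on every undirected, unweighted network without very large hubs, for two groups that differ only in income.

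**JEL:** D31, D85, D91

**Keywords:** Conspicuous consumption, social identity, social networks, income inequality, centrality

---

What people spend on visible goods depends on what others in their social group earn. Charles et al. (2009) measure this along two margins, holding a household's own income fixed. First, spending falls when the average income of the household's racial group in its state rises. This is so for both Whites and Blacks. Second, when that income is more dispersed, Whites spend less but Blacks spend more. These are Facts 1 and 5 in the list drawn up by Ghiglino and Langtry (2023, henceforth GL), and we keep their labels.

GL explain these facts with two opposing forces. People conform to their neighbours, so richer neighbours raise their consumption. But group status substitutes for own consumption, so a richer group lowers it. For Fact 5, GL add disconnected communities and a U-shaped relationship between a community's income and its network density. They argue that density determines the effect of an income transfer.

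We ask how far this account can be improved. The density result turns out to be incorrect, so we start from an exact formula for the two margins. We call the elasticity of consumption with respect to the incomes of the rest of the group the *level effect*. We call the response of log consumption to a small, independent spread of those incomes the *dispersion effect*. Both are measured at equal incomes. Whites show a negative sign on both.

Our first main result is a lower bound. Let $\kappa\le 1/2$ be the strength of status substitution, and impose a curvature condition on status that GL's linear example satisfies. The level effect can be almost as low as $-\kappa$. But if the dispersion effect is negative, and all agents put the same total weight on their neighbours, then the level effect exceeds $-\kappa/3$. This holds on weighted and directed networks, and the constant cannot be improved. On undirected, unweighted networks the level effect also exceeds $-\kappa/d$, where $d$ is the harmonic mean number of friends. For these networks a bound of order $1/d$ extends to arbitrarily large changes in the income distribution, as long as incomes are drawn independently.

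The reason is that centrality is concave in each income. A spread in incomes therefore acts much like a fall in incomes, which tends to give the two effects opposite signs. They can share a sign only when conformity and status substitution partly cancel.

Our second main result shows that the model does produce the Whites' signs, with no link between income and network structure. Take any undirected, unweighted network in which nobody knows more than a small fraction of her group. With constant-elasticity status and suitable parameters, a poor group shows the signs found for Blacks. A richer group on the same network shows those found for Whites. For a group that is richer still, Fact 1 fails. The key step is an inequality for random walks on undirected graphs, and an example shows that the result fails with directed links.

Section 1 discusses earlier work and Section 2 sets out the model. Section 3 revisits density and derives the two effects. Section 4 gives the lower bounds, Section 5 derives Fact 5 from income differences, and Section 6 concludes. Proofs are collected in Appendix A.

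## 1 Literature

One strand of work studies conspicuous consumption as a signal or a contest for rank (Glazer and Konrad, 1996; Hopkins and Kornienko, 2004; Charles et al., 2009). Chai et al. (2019) use this approach to relate visible spending to the shape of a group's income distribution. These models have no network.

A second strand places social comparisons on a network (Ghiglino and Goyal, 2010; Immorlica et al., 2017; Ushchev and Zenou, 2020). Recently, Allmis et al. (2026) use such a model to study social mobility and welfare. These papers do not have GL's substitution between own consumption and group status. The closest work is therefore GL itself. The model, the equilibrium characterisation and the aim of tracing Fact 5 to income differences are all theirs.

Our tools also have precedents. Perturbing one agent in a matrix inverse is familiar from Ballester et al. (2006). Our influence matrix is the personalised PageRank matrix, and we use a standard change of variables for undirected graphs that appears in Henning et al. (2024). Proposition 3 is a mean-field approximation in the spirit of Parise and Ozdaglar (2023). To our knowledge, the two inequalities behind the main results, Lemmas A.3 and A.4(c), are new.

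## 2 Model

**Agents and endowments.** There are two identity groups. We study one of them, with $n\ge2$ members, and hold incomes in the other fixed. Agent $j$ has income $w_j\ge1$ and chooses consumption $x_j\ge0$. Links within the group form a non-negative matrix $\widehat G$ with zero diagonal and spectral radius below one. We assume throughout that its row sums are at most one.

**Preferences.** Agent $j$ maximises
$$S(x_j,Y)-\frac\beta2\Big(x_j-\sum_k\widehat G_{jk}x_k\Big)^2-\frac{x_j^2}{2w_j},$$
where $\beta>0$. Group status $Y$ is her group's average consumption divided by the other group's, and she takes it as given. The marginal benefit $S'_x=s(Y)$ is positive and strictly decreasing.

**Equilibrium.** By GL's Proposition 1, the unique equilibrium is $x_j^*=s(Y^*)C_j$. The vector of centralities is
$$C=\big[\operatorname{diag}(1/w_j)+\beta(I-\widehat G)\big]^{-1}\mathbf 1. \tag{1}$$
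Status $Y^*$ solves $Y=s(Y)\mathcal C/(s(1/Y)\mathcal C_-)$, where $\mathcal C$ and $\mathcal C_-$ are the average centralities of this group and the other. We can therefore write
$$\log x_j^*=\log C_j-\Phi(\log\mathcal C) \tag{2}$$
for an increasing function $\Phi$. Let $\kappa=\Phi'$ and $\kappa'=\Phi''$. We call $\kappa$ the *strength of status substitution*.

### 2.1 Machinery & Assumptions

**Assumption 1.** *Over the range of average centralities that incomes can generate, $\Phi$ is twice continuously differentiable, $0<\kappa\le\frac12$, and $0\le\kappa'\le\kappa(1-\kappa)$.*

Every result below is under this assumption. Its two curvature bounds correspond to two natural cases.

- *Constant elasticity.* Let $S=xY^{-\delta}+\omega Y$, with $\delta>0$ and $\omega$ large enough that $S'_Y>0$ on the relevant range. Then $\kappa=\delta/(1+2\delta)$ and $\kappa'=0$.
- *GL's linear example.* Let $s(Y)=\eta-\gamma Y$ and $R=\mathcal C/\mathcal C_-$. Then $s(Y^*)=(\eta^2-\gamma^2)/(\eta+\gamma R)$. So $\kappa=\gamma R/(\eta+\gamma R)$ and $\kappa'=\kappa(1-\kappa)$. GL's restriction on $\gamma$ gives $\gamma R<\eta$, and hence $\kappa<\frac12$.

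**Definition 1 (Networks).** An *averaging network* has $\widehat G=\alpha g$, where $\alpha\in(0,1)$ and $g$ is row-stochastic. It is a *friendship network* if $g$ comes from an undirected, unweighted graph in which $j$ has $d_j\ge1$ friends and puts weight $1/d_j$ on each. We then write $d_{\max}=\max_jd_j$ and $h=\frac1n\sum_j1/d_j$.

So $1/h$ is the harmonic mean degree. The graph need not be connected.

**Definition 2 (Level and dispersion effects).** Fix $w>1$, and let the $\xi_k$ be bounded i.i.d. shocks with mean zero and variance one. Pick an agent $j$ uniformly at random. Give her income $w$, and give each $k\ne j$ income $w(1+\mu+\sigma\xi_k)$. Let $V(\mu,\sigma)=\mathbb E\log x_j^*$. The *level effect* and the *dispersion effect* are
$$L=\frac{\partial V}{\partial\mu}(0,0),\qquad \Delta=\frac{\partial^2V}{\partial\sigma^2}(0,0).$$

Fact 1 is $L<0$. Fact 5 is $\Delta>0$ for Blacks and $\Delta<0$ for Whites.

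### 2.2 Discussion

**Logarithms.** Charles et al. (2009) use log visible expenditure as their outcome, and we follow them. This matters for Section 5, because the curvature of the logarithm contributes to a negative dispersion effect.

**Independence.** Incomes are unrelated to network position. This makes our explanation of Fact 5 parsimonious. It also limits our bounds, which do not cover economies where incomes are sorted along the network.

## 3 Results

We first explain why a new argument is needed. GL define a community's density $D$ as the sum of the entries of $(I-\widehat G)^{-1}$ within it. Their Proposition 4(ii) states that a transfer raises consumption in the group's other communities if and only if the recipient is less dense than the donor.

**Remark 1.** *That statement is false. A transfer to a richer and denser community can raise consumption in every other community of the group.*

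The lemma preceding GL's proof replaces a series $\sum_tz^t\widehat G^t$ by the product $(\sum_tz^t)(\sum_t\widehat G^t)$. This makes centrality linear in income. In fact, a pair of agents with income $w$, who put weight $\alpha$ on each other, have
$$D=\frac2{1-\alpha},\qquad C_j=\frac{w}{1+\beta w(1-\alpha)},\qquad \frac{dC_j}{dw}=\Big(1+\frac{2\beta w}{D}\Big)^{-2}. \tag{3}$$
So the effect of a small transfer between pairs depends on $D/w$. For a regressive transfer to give the Whites' sign, density must rise more than proportionally with income. A U-shape does not ensure this.

Now consider an averaging network with common income $w$. Define
$$a=\frac{\alpha\beta w}{1+\beta w},\qquad \nu=\frac1{1+\beta w(1-\alpha)},\qquad \Pi=(1-a)(I-ag)^{-1}.$$
The rows of $\Pi$ sum to one, and $\Pi_{jk}$ measures the influence of $k$ on $j$. Let $p_k=\Pi_{kk}$, $q_k=1-p_k$ and $r_k=\sum_j\Pi_{jk}$. Bars, variances and covariances refer to a uniformly chosen agent, so $\bar r=1$. Finally, let
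$$Q=\frac1n\sum_{j\ne k}\Pi_{jk}^2,\qquad H=\frac1{n^2}\sum_kr_k^2,\qquad \lambda=1-\nu\,\overline{pr},$$
and put $\tilde\kappa=(1-\frac1n)\kappa$ and $\zeta=(1-\frac1n)(\kappa-\kappa')$. Note that $0<\lambda\le1$ and $0\le\zeta\le\tilde\kappa$.

**Proposition 1.** *On an averaging network,*
$$L=\nu(\bar q-\tilde\kappa),\qquad \Delta=-2\lambda L-\nu^2\Gamma+\nu^2\zeta H,$$
*where $\Gamma=Q+2\operatorname{Var}(p)-2\bar p\operatorname{Cov}(p,r)$.*

The level effect weighs conformity, $\bar q$, against status substitution, $\tilde\kappa$. The first term of $\Delta$ always opposes $L$. The last term is non-negative, and it is small when influence is widely shared. So the Whites' signs can only come from $\Gamma$. The next section limits how much $\Gamma$ can contribute, and the one after shows that it is positive on every friendship network.

## 4 The limits of status substitution

When conformity is weak and the group is large, $L$ is close to $-\kappa$. A negative dispersion effect rules out most of this range.

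**Proposition 2 (Lower bounds).** *Suppose $\Delta\le0$.*

*(i) On any network with row sums at most one, $L>-\kappa/2$.*

*(ii) On any averaging network, $L>-\kappa/3\ge-1/6$.*

*(iii) On any friendship network, $L>-\kappa h$.*

*Conversely, fix $\kappa\in(0,\frac12)$ and an integer $d\ge1$. There are economies with constant-elasticity status, on friendship networks where everyone has $d$ friends, in which $\Delta<0$ and $L$ is arbitrarily close to $-\kappa/(2d+1)$.*

Taking $d=1$ shows that part (ii) is sharp. No arrangement of weights, directions or hubs does better than a population of isolated pairs. For general $d$, the examples show that part (iii) is tight up to a factor of three.

These bounds are restrictive. If the harmonic mean number of friends is twenty, the Whites' dispersion effect requires $L>-0.025$. Doubling that number halves the bound.

One might suspect that this comes from starting at equal incomes. It does not. Fix a random agent's own income at $w$, and draw all other incomes in the group independently from a distribution $F$ on $[1,\infty)$. Let $V(F)$ be her expected log consumption, and define
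$$A_F=\int\frac{\alpha\beta y}{1+\beta y}\,dF(y),\qquad v(A)=\log\frac{w}{1+\beta w}-\log(1-A)-\Phi\Big(\log\frac{A}{\alpha\beta(1-A)}\Big).$$

**Proposition 3 (Large changes).** *There is a constant $K$, depending only on $\alpha$ and $\beta$, such that on every friendship network:*

*(i) $|V(F)-v(A_F)|\le Kh$ for every $F$.*

*(ii) If $F'$ first-order stochastically dominates $F$, and $F''$ is a mean-preserving spread of $F$, then*
$$\max\{V(F'),V(F'')\}\ge V(F)-2Kh.$$

When people have many friends, the whole income distribution acts through a single index. Growth raises this index and dispersion lowers it. Starting from the same distribution, they cannot both reduce consumption by more than a term of order $h$.

## 5 The effects of inequality in rich and poor groups

The bounds leave a range of width of order $h$ in which both effects could be negative. Every friendship network without very large hubs uses a part of this range of the same order.

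**Proposition 4.** *Consider a friendship network with $d_{\max}/n\le a(1-a)^3/4$. Then $\Delta<0$ whenever*
$$L\ge-\tfrac1{12}\,\nu^2a^2(1-a)^3\,h.$$

This is not apparent from Proposition 1. The covariance in $\Gamma$ can work against the result, and it does so on a star. The proof shows that when links are mutual and unweighted, this term is always outweighed by $Q$.

It remains to bring in income. Richer agents face lower marginal costs, so they follow their neighbours more closely: $a$ rises with $w$. With constant elasticity, $\kappa$ does not move. Higher income therefore shifts the balance from status substitution towards conformity.

**Proposition 5 (Three regimes).** *Suppose status has constant elasticity and $3\beta\le\kappa<\alpha/(1+\alpha)$. Consider any friendship network with $d_{\max}/n\le\kappa(1-\alpha)^3/8$. There are incomes $1<w^{\rm I}\le w^{\rm II}<w^{\rm III}$ such that:*

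*(i) if $w<w^{\rm I}$, then $L<0$ and $\Delta>0$;*

*(ii) if $w^{\rm II}<w<w^{\rm III}$, then $L<0$ and $\Delta<0$;*

*(iii) if $w>w^{\rm III}$, then $L>0$ and $\Delta<0$.*

The conditions on $\beta$ and $\alpha$ ensure that admissible incomes span all three regimes. The degree condition is mild in a large group. With $\kappa=0.3$, $\alpha=0.8$ and ten million members, it allows up to 3,000 friends. We do not claim that $\Delta$ changes sign only once between $w^{\rm I}$ and $w^{\rm II}$.

**Explaining Facts 1 and 5.** With constant elasticity, neither effect depends on the other group's income. So give the two groups the same preferences and the same network. Place the poorer group in regime (i) and the richer group in regime (ii). Both then satisfy Fact 1, while dispersion raises consumption in the poorer group and lowers it in the richer one. This is the conclusion GL sought, obtained without disconnected communities or a U-shaped density curve.

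Regime (iii) adds the prediction that Fact 1 fails for sufficiently rich groups. This resembles the evidence in Kaus (2013), who finds Fact 1 among Black South Africans but not among White South Africans. The ordering by income uses constant elasticity, and we do not assert it for the linear example, where $\kappa$ itself rises with income.

**The role of mutual links.** The restriction to friendship networks cannot simply be dropped.

**Remark 2.** *For every $\alpha$ and $\beta$, there are arbitrarily large averaging networks, directed and unweighted, with bounded in- and out-degrees, on which $L\le0$ implies $\Delta>0$ at every income.*

In these networks many followers watch a few leaders, who watch only each other. Regime (ii) then disappears.

## 6 Conclusion

Status substitution can account for the signs in Facts 1 and 5 with less structure than GL assumed. Under constant elasticity and the conditions of Proposition 5, a difference in incomes is enough on any friendship network without very large hubs.

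The model is much less flexible about magnitudes. On averaging networks, and for small independent income changes, the Whites' response to dispersion is incompatible with a level effect of $-1/6$ or below. On friendship networks the admissible effect vanishes as the number of friends grows. Matching a larger effect would require a departure from our assumptions, such as sorting by income along the network or reference points that exceed neighbours' average consumption.

## A Proofs

**Remark 1.** Let all communities be pairs, so that (3) follows from (1). Set $\beta=1$. The donor has $(w,\alpha)=(2,\frac12)$ and density 4. The recipient has $(w,\alpha)=(8,\frac34)$ and density 8. Transfer one unit of income per person.

Each donor's centrality falls from $1$ to $\frac23$. Each recipient's rises from $\frac83$ to $\frac{36}{13}$, a gain of $\frac4{39}<\frac13$. So $\mathcal C$ falls. Centralities elsewhere are unchanged, and by (2) consumption rises in all the group's other communities. ∎

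The next two lemmas hold for any network with row sums at most one.

**Lemma A.1.** *Let $M$ be non-negative, with zero diagonal and row sums at most one, and let $z\in(0,1)$. Put $N=(1-z)(I-zM)^{-1}$ and $c=N\mathbf1$. Then $0<c_j\le1$ and $1-z\le N_{kk}\le1/(1+z)$. For $j\ne k$, both $N_{jk}$ and $N_{jk}c_k/c_j$ are at most $zN_{kk}$.*

*Proof.* The Neumann series gives the bounds on $c$ and the lower bound on $N_{kk}$. Let $y$ be either $\mathbf1$ or $c$. In both cases $My\le y$, since $zMc=c-(1-z)\mathbf1\le zc$. For $j\ne k$,
$$N_{jk}=z\sum_iM_{ji}N_{ik}\le z\,y_j\max_i(N_{ik}/y_i).$$
The maximum is positive, so it must be attained at $i=k$. This gives both off-diagonal bounds. Finally, $N_{kk}=1-z+z\sum_jM_{kj}N_{jk}\le1-z+z^2N_{kk}$. ∎

From now on, $N$ and $c$ refer to $M=\widehat G$ and $z=\beta w/(1+\beta w)$. Let
$$\varepsilon_{jk}=\frac{N_{jk}c_k}{c_j},\qquad \varepsilon_k=\frac{\sum_jc_j\varepsilon_{jk}}{\sum_jc_j}.$$

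**Lemma A.2.**
$$L=\frac1n\sum_{j\ne k}\varepsilon_{jk}-\tilde\kappa\sum_k\varepsilon_k,$$
$$\Delta=2\tilde\kappa\sum_k(1-N_{kk})\varepsilon_k-\frac1n\sum_{j\ne k}\big[2(1-N_{kk})+\varepsilon_{jk}\big]\varepsilon_{jk}+\zeta\sum_k\varepsilon_k^2.$$

*Proof.* At equal incomes the inverse in (1) is $wN$, so $C=wc$. Multiplying $w_k$ by $1+t$ lowers the $k$th diagonal entry of the bracketed matrix by $t/(w(1+t))$. By the Sherman–Morrison formula, $C_j$ is then multiplied by $1+\varepsilon_{jk}\tau$ and $\mathcal C$ by $1+\varepsilon_k\tau$, where
$$\tau=\frac{t}{1+(1-N_{kk})t}.$$
By (2), the first derivative of $\log x_j^*$ at $t=0$ is $\varepsilon_{jk}-\kappa\varepsilon_k$. The second is
$$-2(1-N_{kk})(\varepsilon_{jk}-\kappa\varepsilon_k)-\varepsilon_{jk}^2+(\kappa-\kappa')\varepsilon_k^2.$$
The shocks are independent with mean zero, so cross-derivatives do not enter $\Delta$. Now sum over all pairs $j\ne k$ and divide by $n$. ∎

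**Proposition 1.** On an averaging network $N=\nu\Pi$ and $c=\nu\mathbf1$. So $\varepsilon_{jk}=\nu\Pi_{jk}$ and $\varepsilon_k=\nu r_k/n$. Let $u_k=r_k-p_k$, and note that $\bar u=\bar q$. Lemma A.2 gives $L=\nu(\bar q-\tilde\kappa)$ and
$$\Delta=-2\nu\,\overline{(1-\nu p)(u-\tilde\kappa r)}-\nu^2Q+\nu^2\zeta H. \tag{A.1}$$
Write $u-\tilde\kappa r=(\bar pr-p)+(L/\nu)r$. The first bracket has mean zero. Substituting gives the result, with
$$\Gamma=Q+2\,\overline{p(p-\bar pr)}=Q+2\operatorname{Var}(p)-2\bar p\operatorname{Cov}(p,r).\qquad∎$$

For averaging networks, put $b=a/(1+a)$ and $e_k=p_k-(1-a)=a-q_k$. The identity $\Pi=(1-a)I+ag\Pi$ gives $e_k=a\sum_jg_{kj}\Pi_{jk}$. Together with Lemma A.1, applied to $g$ and $a$, this yields
$$\Pi_{jk}\le ap_k\ \ (j\ne k),\qquad p_k\le\frac1{1+a},\qquad b\le q_k\le a,\qquad 0\le e_k\le\min\{ab,\,au_k\}. \tag{A.2}$$

**Lemma A.3.** *On an averaging network, $2\,\overline{qu}+Q\le3\bar q\,\overline{qr}$.*

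*Proof.* Let $\Omega=3\bar q\,\overline{qr}-2\,\overline{qu}-Q$ and $\chi=2-a-3\bar q$. The off-diagonal entries in column $k$ of $\Pi$ sum to $u_k$, and each is at most $\min\{ap_k,u_k\}$. So
$$Q\le a\,\overline{pu}-\overline{u(ap-u)_+}.$$
We also have
$$\overline{qr}=a-\overline{eu}-\overline{ep},\qquad \overline{qu}=a\bar q-\overline{eu},\qquad \overline{pu}=(1-a)\bar q+\overline{eu}.$$
Substituting,
$$\Omega\ge a^2\bar q+\chi\,\overline{eu}+\overline{u(ap-u)_+}-3\bar q\,\overline{ep}. \tag{A.3}$$
Write $\bar q=b+y$, where $y\ge0$. By (A.2) and $a-b=ab$,
$$\overline{ep}\le\frac{a-\bar q}{1+a}=\frac{ab-y}{1+a}.$$

*Case 1: $\chi\le0$.* Use $\overline{eu}\le ab\bar q$ and drop the third term of (A.3). Then
$$\Omega\ge\bar q\Big[a^2+\chi ab-\frac{3(a-\bar q)}{1+a}\Big]=3(1-a)\bar q\,y\ge0.$$

*Case 2: $\chi>0$.* Since $a\chi\le a(2-a)\le1$, we have $u_k\ge e_k/a\ge\chi e_k\ge0$. Hence
$$\chi e_ku_k+u_k(ap_k-u_k)_+\ge a\chi e_kp_k.$$
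So (A.3) gives $\Omega\ge a^2\bar q-(3\bar q-a\chi)\,\overline{ep}$. Direct calculation shows that $3\bar q-a\chi=(1+a)(a+3y)>0$. Therefore
$$\Omega\ge a^2(b+y)-(a+3y)(ab-y)=ay(1+a-3b)+3y^2.$$
This is non-negative because $(1+a)^2\ge3a$. ∎

**Lemma A.4.** *On a friendship network:*

*(a) $a^2(1-a)^2h\le Q\le a^2h$.*

*(b) $\bar e\le a^2h$, $\ \overline{er}\le a^2h$, and $H\le h\,d_{\max}/n$.*

*(c) $\bar p\operatorname{Cov}(p,r)\le bQ$.*

*Proof.* Use the inner product $\langle y,y'\rangle=\frac1n\sum_jd_jy_jy'_j$, and let $f_j=1/d_j$. Then $\langle f,y\rangle=\bar y$ and $\|f\|^2=h$. The matrix $g$ is self-adjoint with spectrum in $[-1,1]$. So $\Pi$ is self-adjoint with spectrum in $[1-2b,1]$. In particular $d_j\Pi_{jk}=d_k\Pi_{kj}$, which gives $r_k=d_k(\Pi f)_k$.

*Part (a).* If $j$ and $k$ are friends, then $\Pi_{jk}\ge a(1-a)/d_j$. This gives the lower bound. For $j\ne k$ we have $\Pi_{jk}=a(\Pi g)_{jk}$. By Jensen's inequality,
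$$\sum_k(\Pi g)_{jk}^2\le\sum_i\Pi_{ji}\sum_kg_{ik}^2=(\Pi f)_j.$$
So $Q\le a^2\langle f,\Pi f\rangle\le a^2h$.

*Part (b).* The number $e_k$ is $a$ times the average of $\Pi_{jk}$ over the friends $j$ of $k$. By Cauchy–Schwarz, $d_ke_k^2\le a^2\sum_{j\ne k}\Pi_{jk}^2$. So $\|e\|^2\le a^2Q$, and
$$\|e\|\,\|f\|\le B:=a\sqrt{Qh}\le a^2h.$$
This bounds both $\bar e=\langle e,f\rangle$ and $\overline{er}=\langle e,\Pi f\rangle$. Also $H\le(d_{\max}/n)\|\Pi f\|^2\le h\,d_{\max}/n$.

*Part (c).* The operator $\Pi-(1-b)I$ has norm at most $b$. So
$$\operatorname{Cov}(p,r)=\overline{er}-\bar e=\big\langle e,(\Pi-(1-b)I)f\big\rangle-b\bar e\le b(B-\bar e).$$
It remains to show that $\bar p(B-\bar e)\le Q$. If $B>\bar p$, then $\bar p(B-\bar e)\le B^2=a^2hQ\le Q$. If $B\le\bar p$, then using $\bar p=1-a+\bar e$ and part (a),
$$\bar p(B-\bar e)=(1-a)B+\bar e(B-\bar p)\le a(1-a)\sqrt{hQ}\le Q.\qquad∎$$

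**Proposition 2.**

*Part (i).* Write $L=T-U$ for the two terms in Lemma A.2. Since $\sum_k\varepsilon_{jk}=(Nc)_j/c_j\le1$, we have $U\le\tilde\kappa$. Lemma A.1 gives $1-N_{kk}\ge z/(1+z)$ and, for $j\ne k$,
$$2(1-N_{kk})+\varepsilon_{jk}\le2-(2-z)N_{kk}\le z(3-z).$$
As $\zeta\ge0$, the hypothesis $\Delta\le0$ implies $2U\le(1+z)(3-z)T\le4T$. So $L\ge-U/2>-\kappa/2$.

*Part (ii).* Note that $1-\nu p=(1-\nu)+\nu q$, so $\lambda=1-\nu+\nu\,\overline{qr}$. By (A.1), $\Delta\le0$ and Lemma A.3,
$$2\tilde\kappa\lambda\le2(1-\nu)\bar q+\nu(2\,\overline{qu}+Q)\le3\bar q\lambda.$$
We have shown that
$$\Delta\le0\ \Longrightarrow\ \bar q\ge\tfrac23\tilde\kappa. \tag{A.4}$$
Hence $L\ge-\nu\tilde\kappa/3>-\kappa/3$.

*Part (iii).* By part (ii) we may assume $h<\frac13$. We may also assume $\ell:=\tilde\kappa-\bar q>0$, since otherwise $L\ge0$. Then $\bar q<\frac12$.

By Lemma A.4(b), both $\bar q=a-\bar e$ and $\lambda\ge\overline{qr}=a-\overline{er}$ are at least $a(1-ah)$. In particular $a(1-a/3)<\frac12$, which forces $a<\frac23$.

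Next, $p-\bar pr=\bar qp-\bar pu$ has mean zero, and $e-p$ is constant. So
$$\Gamma=Q+2\,\overline{e(\bar qp-\bar pu)}\le Q+2\bar q\,\overline{ep}\le a^2h\Big(1+\frac{2\bar q}{1+a}\Big)\le\tfrac53a^2h.$$
The last step uses $\bar q\le\min\{a,\frac12\}$. By Proposition 1, $\Delta\le0$ implies $2\lambda\ell\le\Gamma$. Thus $\ell\le\frac56\,ah/(1-ah)$. Since $a<\frac23$ and $h<\frac13$,
$$(1-ah)^2\ge1-\tfrac43h\ge\tfrac56(1-h).$$
Therefore $(1-h)\ell\le ah(1-ah)\le h\bar q$. This rearranges to $\ell\le h\tilde\kappa$, and so $L=-\nu\ell>-\kappa h$.

*The converse.* Let the graph be a disjoint union of cliques of size $d+1$. Every agent then has $r_k=1$ and $q_k=q:=ad/(d+a)$. Also $Q=q^2/d$ and $H=1/n$.

Fix $a$ and $w$. Let $n\to\infty$ and $\alpha\to1$, with $\beta=a/((\alpha-a)w)$. Then $\nu\to1$, and Proposition 1 gives
$$L\to q-\kappa,\qquad \Delta\to q\big[2\kappa-(2+1/d)q\big].$$
As $a$ varies, $q$ takes every value in $(0,\frac12)$. Choose $q$ just above $2d\kappa/(2d+1)$. The limit of $\Delta$ is then negative, and the limit of $L$ is just above $-\kappa/(2d+1)$. ∎

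**Proposition 3.** Let $a_k=\alpha\beta w_k/(1+\beta w_k)$, which lies in $[a_0,\alpha)$ for $a_0=\alpha\beta/(1+\beta)$. Write $A=A_F$. All $O(\cdot)$ constants below depend only on $\alpha$ and $\beta$.

*Step 1: expansion in walks.* Put $y=\alpha\beta C$ and $Z_j=1+(gy)_j$. By (1), $C_j=Z_jw_j/(1+\beta w_j)$ and $y_j=a_jZ_j$. Iterating, both $Z_j$ and $1+\bar y$ have the form
$$Z=\sum_{t\ge0}\mathbb E_{\rm walk}\big[a_{X_1}\cdots a_{X_t}\big],$$
where $X$ is a random walk with transition matrix $g$. For $Z_j$ the walk starts at $X_0=j$. For $1+\bar y$, the vertex $X_1$ is uniform and independent of $j$.

*Step 2: moments.* The terms of $Z$ involve one walk, and those of $Z^2$ involve two walks that are independent given $j$. Consider a term with $m$ factors. If the $m$ vertices are distinct and differ from $j$, its expectation over incomes is $A^m$. Otherwise it differs from $A^m$ by at most $\alpha^m$.

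Reveal the uniformly chosen agent $j$, and then these vertices one at a time. A uniform draw hits a given earlier vertex with probability $1/n\le h$. A step from $i$ does so with probability at most $f_i$. Each such $i$ is reached from a uniform start in some number $t'\ge0$ of steps, so $\mathbb Ef_i=\langle f,g^{t'}f\rangle\le h$. The probability of any coincidence is therefore at most $m^2h$.

Summing the two series gives $\mathbb EZ=Z_0+O(h)$ and $\mathbb EZ^2=Z_0^2+O(h)$, where $Z_0=1/(1-A)$. Hence $\mathbb E(Z-Z_0)^2=O(h)$.

*Step 3: part (i).* By (2),
$$\log x_j^*=\log\frac w{1+\beta w}+\log Z_j-\Phi\Big(\log\frac{\bar y}{\alpha\beta}\Big).$$
Here $Z_j\ge1$ and $\bar y\ge a_0$. By Assumption 1, the last two terms have first and second derivatives, in $Z_j$ and $\bar y$ respectively, that are $O(1)$. Expand them to second order around $Z_0$ and $Z_0-1$, and apply Step 2.

*Step 4: part (ii).* Let $t=\log\big(A/(\alpha\beta(1-A))\big)$. Then $dv/dt=A-\kappa(t)$. The log-odds of $A$ have slope one in $t$. Those of $\kappa$ have slope $\kappa'/(\kappa(1-\kappa))\le1$. So once $dv/dt$ is positive it stays positive, and $v$ is quasi-convex.

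The integrand defining $A_F$ is increasing and concave, so $A_{F''}\le A_F\le A_{F'}$. Hence $v(A_F)\le\max\{v(A_{F'}),v(A_{F''})\}$. Now apply part (i). ∎

**Proposition 4.** By Lemma A.4(c) and then (a),
$$\Gamma\ge(1-2b)Q=\frac{1-a}{1+a}\,Q>\tfrac12a^2(1-a)^3h.$$
By Lemma A.4(b) and the degree condition, $\bar qH\le\frac14a^2(1-a)^3h$. Substituting $\zeta\le\tilde\kappa=\bar q-L/\nu$ into Proposition 1 gives
$$\Delta\le-(2\lambda+\nu H)L-\nu^2(\Gamma-\bar qH)<-(2\lambda+\nu H)L-\tfrac14\nu^2a^2(1-a)^3h.$$
The claim follows because $0<2\lambda+\nu H\le3$. ∎

**Proposition 5.** Let $\mu_1,\dots,\mu_n\in[-1,1]$ be the eigenvalues of $g$. They sum to zero, so they are not all equal to one. Therefore
$$\bar q=1-\frac1n\sum_i\frac{1-a}{1-a\mu_i}$$
is strictly increasing in $a$, and hence in $w$.

For $w$ close to one, $\bar q\le a<\beta\le\kappa/3\le\frac23\tilde\kappa$. So $L<0$, and $\Delta>0$ by (A.4). This gives regime (i).

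As $w\to\infty$, we have $\bar q\ge a/(1+a)\to\alpha/(1+\alpha)>\kappa$. So there is a unique $w^{\rm III}$ at which $\bar q=\tilde\kappa$. The level effect is negative below it and positive above it.

For $w\ge w^{\rm III}$ we have $\kappa/2\le\tilde\kappa\le\bar q\le a<\alpha$. The degree condition of Proposition 4 therefore holds, and $\Delta<0$. This gives regime (iii). By continuity, $\Delta$ is also negative on an interval just below $w^{\rm III}$, which gives regime (ii). ∎

**Remark 2.** Take any number of disjoint blocks, each with $m$ leaders and $m^2$ followers, where $m$ is even. The leaders form pairs, and each links only to her partner. Each follower links to all $m$ leaders in her block. The share of leaders is $\phi=1/(m+1)$.

A leader has $e_k=ab$ and $r_k=1+am$, and her row of $\Pi$ puts weight $b$ on her partner. A follower has $e_k=0$, and her row puts weight $a/m$ on each leader in her block. So
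$$Q=\phi(a^2+b^2),\qquad \operatorname{Var}(p)\le\phi a^2b^2,\qquad \operatorname{Cov}(p,r)=\phi\,m\,a^2b.$$
Since $\bar p\ge1-a$, it follows that
$$\Gamma\le\phi a^2\big[3-2m(1-a)b\big].$$
At every income, $2(1-a)b\ge(1-\alpha)a_0$, where $a_0=\alpha\beta/(1+\beta)$. Choose $m>3/((1-\alpha)a_0)$. Then $\Gamma<0$ at every income, and Proposition 1 gives $\Delta>0$ whenever $L\le0$. ∎
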